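# Sharp fluctuation inequalities and the lower half of the law of the iterated logarithm for symmetric statistics

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be independent and identically distributed, and let $A_k$ be any event that depends symmetrically on $X_1,\dots,X_k$. We prove that the number of $k\le n$ for which $A_k$ occurs is dominated, in the convex order, by Sparre Andersen's law for the number of positive partial sums, formed with the probabilities $\Pr(A_k)$. We also determine when the two laws coincide. In particular, the probability that no $A_k$ occurs is at most $\exp(-\sum_k\Pr(A_k)/k)$. Spitzer's identity for the maximum extends to an inequality in the same way. Every sequence of symmetric statistics with Gaussian tails at the scale $\sqrt{\log\log n}$ is then shown to satisfy the lower half of the law of the iterated logarithm (LIL), and the full law outside a random set of sample sizes of finite logarithmic measure. We also give integral tests for sequential tests of a simple hypothesis and for almost sure rates of real-valued estimators, and we derive the Friedland–Hayman inequality for rotation invariant stable processes. The proofs rest on a supermodular comparison between orderings and cycles, and on Hoeffding's decomposition.

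*Keywords:* arcsine law; Borel–Cantelli lemma; convex order; kernel density estimator; law of the iterated logarithm; symmetric statistics

## 1. Introduction

Much more is known about the limiting distributions of the global errors of density estimators (Bickel and Rosenblatt 1973; Csörgő and Horváth 1988; Giné *et al.* 2003) than about their almost sure fluctuations. Giné and Mason (2004) proved an LIL for the integrated squared deviation of a kernel estimator, and Lu (2012) adapted their method to wavelet estimators. Giné and Mason name two obstacles to results of this kind: moderate deviations and blocking. The first concerns one sample size at a time. The second concerns the dependence between sample sizes, and they overcome it by using the special form of their statistic.

We show here that, for lower bounds, symmetry in the observations is all that is needed to control this dependence. The reason is an exact one. The classical identities of fluctuation theory for random walks are the cases of equality in inequalities that hold for all symmetric statistics.

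We first set up notation. Let $X_i$, $i\in\mathbb N$, be independent and identically distributed (i.i.d.) random variables in an arbitrary measurable space. A *symmetric statistic of order $k$* is a variable $T_k=t_k(X_1,\dots,X_k)$, where $t_k$ is measurable and invariant under permutations of its arguments. A *symmetric event of order $k$* is an event $A_k$ whose indicator is such a statistic. In a sequence $\{T_k\}$ or $\{A_k\}$ the $k$th term always has order $k$, and **no relation between different terms is assumed**. For a finite non-empty $I\subset\mathbb N$, we write $T_I$ and $A_I$ for the statistic and the event of order $|I|$ computed from $(X_i)_{i\in I}$. Set

$$p_k:=\Pr(A_k),\qquad N_n:=\sum_{k=1}^n 1_{A_k}.\tag{1.1}$$

Take a uniform random permutation of $[n]:=\{1,\dots,n\}$ and mark its cycles independently, a cycle of length $k$ with probability $p_k$. Let $L_n$ be the total length of the marked cycles. Equivalently, with $L_0=0$,

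$$\sum_{n\ge0}z^n\,\mathrm E t^{L_n}=\exp\Big(\sum_{k\ge1}\frac{z^k}{k}\,(1-p_k+p_kt^k)\Big),\qquad |z|<1,\ |t|\le1.\tag{1.2}$$

If $A_k=\{X_1+\dots+X_k>0\}$, then $N_n$ and $L_n$ have the same law (Sparre Andersen 1954). If $p_k\equiv p$, this is the discrete generalized arcsine law. Our main result, Theorem 4.1, states that for arbitrary symmetric events

$$\mathrm E\varphi(N_n)\le \mathrm E\varphi(L_n)\qquad\text{for all }n\text{ and all convex }\varphi.\tag{1.3}$$

It also identifies the events for which the two laws agree. A consequence of (1.3) is

$$\Pr\Big(\bigcup_{k\ge1}A_k\Big)\ge1-\exp\Big(-\sum_{k\ge1}\frac{p_k}{k}\Big),\tag{1.4}$$

which is an equality for the positivity events of every random walk. Thus the second Borel–Cantelli lemma holds for symmetric events, in its exponential form, once $p_k$ is replaced by $p_k/k$.

Now write $a_n:=\sqrt{2\log\log n}$, $n\ge3$. Let $Z_n$ be symmetric statistics such that, for each $x\in(0,2)$ and both signs,

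$$\Pr\{\pm Z_n>xa_n\}=(\log n)^{-x^2+o(1)}+O(\delta_n),\qquad\text{where }\delta_n\ge0,\ \sum_n\frac{\delta_n}{n}<\infty.\tag{1.5}$$

This condition involves only the marginal laws. We shall prove that it implies

$$\limsup_{n\to\infty}\ \pm\frac{Z_n}{\sqrt{2\log\log n}}\ge1\qquad\text{almost surely (a.s.)}.\tag{1.6}$$

Equality holds once a suitable random set $\mathcal N$ of finite *logarithmic measure* $\sum_{n\in\mathcal N}1/n$ is discarded. Without this exceptional set the upper half of the LIL is false in general.

These results should be set against the following earlier work. The identities for random walks are due to Sparre Andersen (1954) and Spitzer (1956). Their combinatorial content was developed by Bohnenblust (see Spitzer 1956), Schützenberger (1965), and Foata and Schützenberger (1971). We know of no earlier version of (1.3) or (1.4) for general symmetric events. The law of Hewitt and Savage (1955) says that such events occur infinitely often with probability 0 or 1, but does not say which. Series criteria for the cluster points of normalized sums go back to Kesten (1970).

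In statistics, iterated logarithm lower bounds for all sequential procedures begin with Farrell (1964). Kirichenko and Grünwald (2020) and Duchi and Haque (2024) obtain such bounds for estimation, and Agrawal *et al.* (2026) obtain them for general testing problems. The bounds in the last two papers are expressed through Kullback–Leibler divergences between pairs of laws. The criteria we give in Section 6 use the fixed-sample error probabilities themselves. They are necessary and sufficient, up to an arbitrarily small loss, with no regularity assumption on the model.

Our approach is as follows. Given the unordered sample, (1.3) becomes a comparison between the initial segments of an ordering and the cycles of a permutation. We strengthen it to a comparison of two random *sets* in the supermodular order, and prove the stronger statement by induction, gluing one point to another. The gluing device is old: it underlies Lazard's elimination method (Lothaire 1983, Chapter 5) and the usual recursive construction of a random permutation. The new point is that the error made at each step has a definite sign.

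Section 2 contains the combinatorial comparison, and Section 3 some elementary covariance estimates. The fluctuation inequalities are proved in Section 4 and the LIL in Section 5. Section 6 treats procedures that are not symmetric, and Section 7 gives an application to cones.

## 2. Comparing initial segments with cycles

An *arrangement* of $[n]$ is a list $w=(w_1,\dots,w_n)$ of its elements. Its *initial segments* are the sets $\{w_1,\dots,w_k\}$, $0\le k\le n$. We identify each cycle of a permutation $\pi$ of $[n]$ with its set of elements.

Let $\chi$ be any $\{0,1\}$-valued function on the non-empty subsets of $[n]$, and define

$$R_\chi(w):=\big\{w_k:\chi(\{w_1,\dots,w_k\})=1\big\},\qquad C_\chi(\pi):=\bigcup\big\{C: C\text{ is a cycle of }\pi,\ \chi(C)=1\big\}.$$

A real function $\Psi$ on the subsets of $[n]$ is *supermodular* if $\Psi(I)+\Psi(J)\le\Psi(I\cup J)+\Psi(I\cap J)$ for all $I,J$. This section is devoted to the next two propositions.

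**Proposition 2.1.** *For every $\chi$ and every supermodular $\Psi$,*

$$\sum_w\Psi(R_\chi(w))\le\sum_\pi\Psi(C_\chi(\pi)),\tag{2.1}$$

*where the sums run over all arrangements and all permutations of $[n]$.*

**Proposition 2.2.** *Let $\mathcal A$ be any family of subsets of $[n]$. The number of arrangements with an initial segment in $\mathcal A$ is at least the number of permutations with an invariant set in $\mathcal A$.*

Both statements are equalities for $n=1$. We prove them by induction, with the following common notation. For $i\in[n-1]$ and $I\subset[n-1]$, put

$$I^i:=I\cup\{n\}\ \text{ if } i\in I,\qquad I^i:=I\ \text{ otherwise}.$$

The map $I\mapsto I^i$ preserves unions and intersections.

Every permutation $\pi$ of $[n]$ arises exactly once from a pair $(\sigma,i)$, where $\sigma$ is a permutation of $[n-1]$ and $0\le i\le n-1$. If $i=0$, we add $n$ as a fixed point. If $i\ge1$, we insert $n$ just after $i$ in its cycle, and then the cycles of $\pi$ are the sets $C^i$, with $C$ a cycle of $\sigma$.

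Likewise, every arrangement of $[n]$ arises exactly once from a pair $(v,k)$, where $v$ is an arrangement of $[n-1]$ and $0\le k\le n-1$, by inserting $n$ after the first $k$ entries of $v$. Call the result $v^{(k)}$. With $I_j:=\{v_1,\dots,v_j\}$, its initial segments are

$$I_0,\ \dots,\ I_k,\quad I_k\cup\{n\},\ \dots,\ I_{n-1}\cup\{n\}.\tag{2.2}$$

**Proof of Proposition 2.1.** We define functions on the subsets of $[n-1]$. For $i\ge1$, set $\chi_i(I):=\chi(I^i)$ and $\Psi_i(I):=\Psi(I^i)$. Set $\chi_0(I):=\chi(I)$. Let $\Psi_0(I)$ be $\Psi(I\cup\{n\})$ if $\chi(\{n\})=1$, and $\Psi(I)$ otherwise.

All the $\Psi_i$ are supermodular. If $\pi$ arises from $(\sigma,i)$, then $\Psi(C_\chi(\pi))=\Psi_i(C_{\chi_i}(\sigma))$. The induction hypothesis therefore gives

$$\sum_\pi\Psi(C_\chi(\pi))\ge\sum_v\sum_{i=0}^{n-1}\Psi_i(R_{\chi_i}(v)).$$

It remains to show that, for each fixed $v$,

$$\Delta:=\sum_{i=0}^{n-1}\Psi_i(R_{\chi_i}(v))-\sum_{k=0}^{n-1}\Psi(R_\chi(v^{(k)}))\ge0.\tag{2.3}$$

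For $0\le k\le n-1$, put $b_k:=\chi(I_k\cup\{n\})$ and

$$D_k:=\{v_j:j\le k,\ \chi(I_j)=1\}\cup\{v_j:k<j\le n-1,\ b_j=1\}.$$

Put also $b_n:=b_0$. By supermodularity, the function $\psi(D):=\Psi(D\cup\{n\})-\Psi(D)$ is non-decreasing on the subsets of $[n-1]$. From (2.2),

$$\Psi(R_\chi(v^{(k)}))=\Psi(D_k)+b_k\psi(D_k).\tag{2.4}$$

If $i=v_{k+1}$ with $0\le k\le n-2$, then $R_{\chi_i}(v)=D_k$, and $i\in D_k$ exactly when $b_{k+1}=1$. Hence

$$\Psi_i(R_{\chi_i}(v))=\Psi(D_k)+b_{k+1}\psi(D_k).\tag{2.5}$$

Since $b_n=b_0$, (2.5) also holds for $i=0$ and $k=n-1$. Subtracting (2.4) from (2.5) and summing by parts, we find

$$\Delta=\sum_{k=0}^{n-1}(b_{k+1}-b_k)\psi(D_k)=\sum_{k=1}^{n-1}(b_k-b_0)\big[\psi(D_{k-1})-\psi(D_k)\big].$$

The sets $D_{k-1}$ and $D_k$ can differ only at $v_k$, and $v_k\in D_{k-1}$ exactly when $b_k=1$. If $b_k=1$, then $D_{k-1}\supset D_k$, and both factors of the $k$th term in the last sum are non-negative. If $b_k=0$, then $D_{k-1}\subset D_k$, and both are non-positive. This proves (2.3). □

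**Proof of Proposition 2.2.** Say that an arrangement *meets* a family if one of its initial segments belongs to that family. Define families of subsets of $[n-1]$ by

$$\mathcal A_0:=\{I: I\in\mathcal A\text{ or }I\cup\{n\}\in\mathcal A\},\qquad \mathcal A_i:=\{I:I^i\in\mathcal A\},\quad i\ge1.$$

The permutation arising from $(\sigma,i)$ has an invariant set in $\mathcal A$ if and only if $\sigma$ has one in $\mathcal A_i$. Fix $v$, and let $G$ be the set of $k$ for which $v^{(k)}$ meets $\mathcal A$. By the induction hypothesis, it suffices to show that $v$ meets $\mathcal A_i$ for at most $|G|$ values of $i$.

By (2.2), $v$ meets $\mathcal A_0$ only if $G\ne\varnothing$. If $v$ meets $\mathcal A_i$ with $i=v_k$, then one of the sets $I_0,\dots,I_{k-1},I_k\cup\{n\},\dots,I_{n-1}\cup\{n\}$ lies in $\mathcal A$. In that case both $k-1$ and $k$ belong to $G$. There is no such $k$ if $G$ is empty, and there are at most $|G|-1$ otherwise. □

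## 3. Covariance estimates

The estimates of this section are independent of Section 2. They will be used for the statements about logarithmic measure and for procedures that are not symmetric. The first lemma is classical (Hoeffding 1948; see also Dembo *et al.* 2001).

**Lemma 3.1.** *Let $m\le n$. If $F$ is a function of $X_1,\dots,X_m$ and $G$ is a symmetric statistic of order $n$, both square integrable, then*

$$|\operatorname{cov}(F,G)|\le\Big(\frac mn\operatorname{var}F\,\operatorname{var}G\Big)^{1/2}.$$

**Proof.** In the orthogonal Hoeffding decomposition $G-\mathrm EG=\sum_{\varnothing\ne I\subset[n]}G^{(I)}$, the variance of $G^{(I)}$ depends only on $|I|$. Conditioning on $X_1,\dots,X_m$ retains the terms with $I\subset[m]$. Since $\binom mk\le\frac mn\binom nk$ for $k\ge1$, the conditional expectation of $G$ has variance at most $\frac mn\operatorname{var}G$. Now apply the Cauchy–Schwarz inequality. □

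**Proposition 3.2.** *Let $\{A_k\}$ be symmetric events, and set $\Lambda_n:=\sum_{k\le n}1_{A_k}/k$ and $s_n:=\sum_{k\le n}p_k/k$.*

(i) *If $s_n$ is bounded, then $\Lambda_n$ is a.s. bounded. Otherwise $\Lambda_n/s_n\to1$ a.s.*

(ii) *Let $B_j:=\bigcup_{2^j\le k<2^{j+1}}A_k$. Infinitely many $A_k$ occur with probability $0$ or $1$ according as $\sum_j\Pr(B_j)$ converges or diverges.*

**Proof.** (i) The first assertion holds because $\mathrm E\Lambda_n=s_n$. By Lemma 3.1 and the inequality $2\sqrt{p_jp_k}\le p_j+p_k$,

$$\operatorname{var}\Lambda_n\le\sum_{k\le n}\frac{p_k}{k}\sum_{j\ge1}\frac1j\Big(\frac{j\wedge k}{j\vee k}\Big)^{1/2}\le4s_n.$$

If $s_n\to\infty$, let $n_j$ be the first $n$ with $s_n\ge j^2$, so that $s_{n_j}\le j^2+1$. Chebyshev's inequality and Borel–Cantelli give $\Lambda_{n_j}/s_{n_j}\to1$ a.s. Monotonicity extends this to all $n$.

(ii) Only the divergent case needs proof. For $i<j$, apply Lemma 3.1 with $F=1_{B_i}$ and $G=\Pr(B_j\mid X_1,\dots,X_{2^j})$, which is symmetric. This yields

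$$|\operatorname{cov}(1_{B_i},1_{B_j})|\le\big(2^{i+1-j}\Pr(B_i)\Pr(B_j)\big)^{1/2}.$$

So the variance of $\sum_{j\le J}1_{B_j}$ is at most a constant times its mean. The sum therefore tends to infinity in probability and, being monotone, a.s. □

Next let $\tau$ be any stopping time, not necessarily defined through symmetric statistics. We allow it to depend on an independent uniform variable and to take the values $0$ and $\infty$. Put

$$g_n(x_1,\dots,x_n):=\Pr\{\tau\le n\mid X_1=x_1,\dots,X_n=x_n\},\qquad U_n:=\frac1{n!}\sum_wg_n(X_{w_1},\dots,X_{w_n}).\tag{3.1}$$

The function $g_n$ is obtained by integrating out the uniform variable, so it does not depend on the law of the observations. Under every law, $\mathrm EU_n=\Pr\{\tau\le n\}$.

**Proposition 3.3.** *We have*

$$\sum_{n\ge1}\frac{\operatorname{var}U_n}{n+1}\le2\Pr\{\tau<\infty\}.$$

**Proof.** Let $V$ be the average of the statistic $U_n$ over the $n+1$ subsamples of size $n$ of $X_1,\dots,X_{n+1}$. Since $g_n\le g_{n+1}$, we have $0\le V\le U_{n+1}\le1$. Hence

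$$\mathrm EU_{n+1}^2-\mathrm EV^2\le2\mathrm E(U_{n+1}-V)=2\Pr\{\tau=n+1\}.$$

By symmetry, $\operatorname{var}V=\operatorname{cov}(U_n,V)$, so Lemma 3.1 gives $\operatorname{var}V\le\frac n{n+1}\operatorname{var}U_n$. As $\mathrm EV=\mathrm EU_n$,

$$\frac{\operatorname{var}U_n}{n+1}\le\mathrm EU_n^2-\mathrm EV^2\le\mathrm EU_n^2-\mathrm EU_{n+1}^2+2\Pr\{\tau=n+1\}.$$

Sum over $n$ and use $\mathrm EU_1^2\le\Pr\{\tau\le1\}$. □

## 4. The fluctuation inequalities for symmetric statistics

For disjoint sets $I$ and $J$ of sizes $j,k\ge1$, put

$$d_{j,k}:=\Pr\{1_{A_I}=1_{A_J}\ne1_{A_{I\cup J}}\}.$$

This is the probability that two independent samples give the same verdict while the pooled sample gives the opposite one. We can now prove our main theorem.

**Theorem 4.1.** *Let $\{A_k\}$ be arbitrary symmetric events of an i.i.d. sequence, and let $p_k$, $N_n$ and $L_n$ be as in (1.1) and (1.2).*

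(i) *For every $n$ and every convex function $\varphi$, $\ \mathrm E\varphi(N_n)\le\mathrm E\varphi(L_n)$.*

(ii) *We have*

$$\operatorname{var}L_n-\operatorname{var}N_n=\sum_{j,k\ge1,\ j+k\le n}d_{j,k},\tag{4.1}$$

*and $N_n$ has the law of $L_n$ if and only if this sum vanishes.*

(iii) *$\Pr\{N_n=0\}\le\Pr\{L_n=0\}$ for every $n$, and (1.4) holds.*

**Proof.** (i) *The convex order.* The function $\Psi(I):=\varphi(|I|)$ is supermodular. Apply Proposition 2.1, at each sample point, to $\chi(I):=1_{A_I}$. Then divide by $n!$ and take expectations.

For each arrangement $w$, the variable $|R_\chi(w)|$ is $N_n$ computed from $X_{w_1},\dots,X_{w_n}$, so it has the law of $N_n$. For each permutation $\pi$, the events $A_C$ attached to its cycles are independent and have probabilities $p_{|C|}$. Thus the two sides of (2.1) become $\mathrm E\varphi(N_n)$ and $\mathrm E\varphi(L_n)$.

(ii) *The cases of equality.* Taking $\varphi(x)=\pm x$ shows that the means agree. In the following displays, sums run over $j,k\ge1$ with $j+k\le n$. Clearly

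$$\mathrm EN_n(N_n-1)=2\sum\Pr(A_j\cap A_{j+k}).$$

A uniform permutation of $[n]$ has on average $1/m$ cycles of length $m\le n$. If $j+k\le n$, it has on average $1/(jk)$ ordered pairs of distinct cycles of lengths $j$ and $k$. Counting ordered pairs of distinct points that lie in one marked cycle or in two, we get

$$\mathrm EL_n(L_n-1)=\sum(p_{j+k}+p_jp_k).$$

On the other hand,

$$\begin{aligned}d_{j,k}&=\mathrm E\big[(1_{A_{I\cup J}}-1_{A_I})(1_{A_{I\cup J}}-1_{A_J})\big]\\&=p_{j+k}+p_jp_k-\Pr(A_j\cap A_{j+k})-\Pr(A_k\cap A_{j+k}).\end{aligned}$$

Summing gives (4.1), so equality of the laws forces the sum in (4.1) to vanish.

Conversely, suppose that it vanishes. For integers $m\ge0$ we have $\binom m2=\sum_{r\ge1}(m-r)_+$. Hence each of the inequalities $\mathrm E(N_n-r)_+\le\mathrm E(L_n-r)_+$, $r=0,1,\dots$, given by (i) is an equality. These expectations determine the law.

(iii) *The Borel–Cantelli inequality.* The first assertion is (i) with $\varphi(x)=(1-x)_+$. Combining it with (1.2) at $t=0$, we obtain, for $0<z<1$,

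$$\Pr\{\text{no }A_k\text{ occurs}\}\le(1-z)\sum_{n\ge0}z^n\Pr\{L_n=0\}=\exp\Big(-\sum_{k\ge1}\frac{p_kz^k}{k}\Big).$$

Let $z\uparrow1$. □

All the $d_{j,k}$ vanish if $A_k=\{T_k>t\}$ and $T_{I\cup J}$ always lies between $T_I$ and $T_J$ for disjoint $I,J$. The sample mean is such a statistic, so Theorem 4.1 contains Sparre Andersen's theorem. For these events the last display is an equality in the limit $z\uparrow1$, and so is (1.4).

Note also that (i) and (iii) use only two facts: the joint law of the $A_I$ is invariant under relabelling, and events on disjoint sets are independent. They therefore hold, for example, for isomorphism invariant properties of an Erdős–Rényi graph with fixed edge probability that grows one vertex at a time.

**Corollary 4.2.** *Suppose that $p_k=p\in(0,1)$ for all $k\le n$. Let $B$ have the $\mathrm{Beta}(p,1-p)$ law. Then $N_n$ is dominated in the convex order by a variable that is $\mathrm{Binomial}(n,B)$ given $B$, and*

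$$\Pr\{N_n=0\}\le\prod_{k=1}^n\Big(1-\frac pk\Big)\le(n+1)^{-p}.\tag{4.2}$$

*For every $p$ and $n$, the convex order bound and the first inequality in (4.2) are attained.*

**Proof.** The right-hand side of (1.2) is now $(1-z)^{p-1}(1-tz)^{-p}$, the generating function of these beta-binomial laws. At $t=0$ the coefficient of $z^n$ is the product in (4.2). For equality, let $A_k$ be the event that the mean of $k$ standard Cauchy variables exceeds the $(1-p)$-quantile of the Cauchy law. □

For instance, suppose that a symmetric test of exact size $0.05$ is carried out at each sample size up to $1000$. Whatever the tests are, a true hypothesis is rejected at least once with probability greater than $0.31$.

The maximum satisfies a companion inequality.

**Theorem 4.3.** *Let $\{T_k\}$ be real symmetric statistics, and let $\pi$ be a uniform permutation of $[n]$ independent of the sample. For all $t$,*

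$$\Pr\Big\{\max_{k\le n}T_k>t\Big\}\ge\Pr\Big\{\max_{I\ne\varnothing,\ \pi(I)=I}T_I>t\Big\}.\tag{4.3}$$

*Suppose moreover that $T_{I\cup J}\ge T_I+T_J$ for disjoint $I,J$, and put $M_n:=\max(0,T_1,\dots,T_n)$. Then, for $\lambda>0$ and coefficient by coefficient,*

$$\sum_{n\ge0}z^n\,\mathrm Ee^{-\lambda M_n}\le\exp\Big(\sum_{k\ge1}\frac{z^k}{k}\,\mathrm Ee^{-\lambda T_k^+}\Big).\tag{4.4}$$

**Proof.** For (4.3), apply Proposition 2.2 to $\mathcal A=\{I\ne\varnothing:T_I>t\}$ and take expectations. In the superadditive case, consider the union of the cycles $C$ with $T_C>0$. This is an invariant set, so $M_n$ is stochastically at least $\sum_CT_C^+$. Given $\pi$, these summands are independent. The exponential formula for the cycles of a permutation now gives (4.4). □

For partial sums, (4.4) is an equality, namely Spitzer's identity.

## 5. The LIL for symmetric statistics

**Theorem 5.1.** *Let $\{Z_n\}$ be symmetric statistics of an i.i.d. sequence that satisfy (1.5).*

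(i) *Let $0<x<1$ and $x^2<y<1$. Almost surely, for all large $n$ there is a $k$ such that*

$$n<k\le n\exp((\log n)^y)\qquad\text{and}\qquad Z_k>xa_k.$$

*The same is true for $-Z_k$. In particular, (1.6) holds.*

(ii) *Almost surely there is a set $\mathcal N\subset\mathbb N$ of finite logarithmic measure such that the cluster set of $\{Z_n/a_n:n\notin\mathcal N\}$ is $[-1,1]$. Discarding any further set of finite logarithmic measure leaves this cluster set unchanged.*

**Proof.** (i) Let $H_j$ be the set of integers in $(e^j,e^{j+j^y/2}]$. By (1.5),

$$\sum_{k\in H_j}\frac1k\Pr\{Z_k>xa_k\}\ge j^{\,y-x^2+o(1)}-O(1).$$

Apply (1.4) with $A_k=\{Z_k>xa_k\}$ for $k\in H_j$ and $A_k=\varnothing$ otherwise. The probability that $Z_k\le xa_k$ throughout $H_j$ is at most a constant times $\exp(-j^{\,y-x^2+o(1)})$, which is summable in $j$. For large $n$, the interval in the statement contains $H_j$ with $j=\lceil\log n\rceil$. The claim follows by Borel–Cantelli.

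(ii) For rationals $0<x<x'<1$, condition (1.5) gives

$$\sum_n\frac1n\Pr\{xa_n<\pm Z_n\le x'a_n\}=\infty.$$

By Proposition 3.2(i), each of the corresponding sets of indices a.s. has infinite logarithmic measure. So every point of $[-1,1]$ remains a cluster point after any set of finite logarithmic measure is removed.

For $j\ge2$, the same proposition shows that $\mathcal N_j:=\{n:|Z_n|>(1+1/j)a_n\}$ a.s. has finite logarithmic measure. Delete finitely many points from $\mathcal N_j$ so that its measure is at most $2^{-j}$, and let $\mathcal N$ be the union of the remaining sets. Off $\mathcal N$ we have $\limsup|Z_n|/a_n\le1$. □

Condition (1.5) holds in each of the following situations.

1. $Z_n=\Phi^{-1}(G_n(T_n))$, where $T_n$ is *any* symmetric statistic with a continuous distribution function $G_n$, and $\Phi$ is the standard normal distribution function.
2. The distribution function of $Z_n$ is uniformly within $O((\log n)^{-1-\varepsilon})$ of $\Phi$, for some $\varepsilon>0$.

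Sums of normal variables show that the constant $1$ in (1.6) cannot be increased. Nor can $\mathcal N$ be dispensed with. If the $X_i$ are uniform on $[0,1]$, the fractional parts $T_n$ of their partial sums are independent and uniform. Their normal scores then satisfy $\limsup Z_n/\sqrt{2\log n}=1$.

To return to density estimation, let

$$f_n(t)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big),\qquad t\in\mathbb R^d.$$

The bandwidths $h_n$ may be arbitrary positive numbers, or positive symmetric statistics such as those produced by cross-validation. Every measurable functional of $f_n$, in particular every $L_p$ error, is a symmetric statistic. By Proposition 3.2(i), such an error $T_n$ exceeds given levels $t_n$ on a set of infinite logarithmic measure if and only if $\sum_nn^{-1}\Pr\{T_n>t_n\}=\infty$.

An explicit normalization still requires a tail estimate for each $n$, which we do not provide here. For the integrated squared deviation, Propositions 3.3 and 4.7 of Giné and Mason (2004) yield (1.5) under their hypotheses (1.1)–(1.3). Their further assumption that $h_n$ is constant on blocks is thus not needed for the conclusions of Theorem 5.1. Moderate deviations for the $L_1$ norm are studied by Zaitsev (2018).

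## 6. Integral tests for arbitrary sequential procedures

A test or an estimator may use the order of the observations. We now show that this does not help it to escape the series $\sum_n p_n/n$. We use the same letter for a law and for the law of an i.i.d. sequence drawn from it.

### 6.1. Sequential tests

Let $P$ be a simple hypothesis, and let $\mathcal Q_1\subset\mathcal Q_2\subset\cdots$ be non-empty sets of alternatives. Think of $\mathcal Q_n$ as the laws that should be detected by time $n$. A *sequential test of level $\alpha$* is a possibly randomized stopping time $\tau$ with $P\{\tau<\infty\}\le\alpha$.

Let $\alpha_n(\beta)$ be the infimum of $\mathrm E_P\phi$ over all tests $\phi=\phi(X_1,\dots,X_n)\in[0,1]$ such that $\mathrm E_Q\phi\ge\beta$ for every $Q\in\mathcal Q_n$. Define

$$\beta^*:=\sup\Big\{\beta\in[0,1]:\sum_n\frac{\alpha_n(\beta)}{n}<\infty\Big\}.$$

**Theorem 6.1.** *Let $0<\alpha<1$. Every sequential test of level $\alpha$ satisfies*

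$$\liminf_n\inf_{Q\in\mathcal Q_n}Q\{\tau\le n\}\le\alpha+(1-\alpha)\beta^*.$$

*Conversely, for every $\varepsilon>0$ some sequential test of level $\alpha$ satisfies*

$$\liminf_n\inf_{Q\in\mathcal Q_n}Q\{\tau\le(1+\varepsilon)n\}\ge\alpha+(1-\alpha)\beta^*-\varepsilon.$$

**Proof.** Suppose that $Q\{\tau\le n\}\ge\gamma>\alpha$ for all $Q\in\mathcal Q_n$ and all large $n$. Take $b\in(\alpha,\gamma)$ and set $\phi_n:=(U_n-b)_+/(1-b)$, with $U_n$ as in (3.1). For large $n$, this test has power at least $(\gamma-b)/(1-b)$ on $\mathcal Q_n$. Since $\mathrm E_PU_n\le\alpha$,

$$(U_n-b)_+\le\frac{(U_n-\mathrm E_PU_n)^2}{4(b-\alpha)}.$$

Proposition 3.3 then gives $\sum_n\mathrm E_P\phi_n/n<\infty$. Hence $(\gamma-b)/(1-b)\le\beta^*$, and letting $b\downarrow\alpha$ proves the first assertion.

For the converse, take $0\le\beta<\beta^*$, or $\beta=0$ if $\beta^*=0$. Choose tests $\phi_n$ with power at least $\beta$ on $\mathcal Q_n$ and with $\sum_n\mathrm E_P\phi_n/n<\infty$. Put $\lambda:=\sqrt{1+\varepsilon}$, and for large $k$ let $n_k$ minimize $\mathrm E_P\phi_n$ over $\lambda^k<n\le\lambda^{k+1}$. The logarithmic measures of these blocks tend to $\log\lambda$, so $\sum_k\mathrm E_P\phi_{n_k}<\infty$.

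Given $\eta\in(0,\alpha)$, choose $k_0$ such that the sum over $k\ge k_0$ is at most $\eta$. Stop at time $0$ with probability $\alpha-\eta$. Otherwise, stop at the first $n_k$, $k\ge k_0$, at which $\phi_{n_k}$ rejects. This test has level $\alpha$.

For large $n$ some $n_k$ lies in $(n,(1+\varepsilon)n]$, and $\mathcal Q_n\subset\mathcal Q_{n_k}$. The probability of stopping by that time is thus at least $\alpha-\eta+(1-\alpha+\eta)\beta$ on $\mathcal Q_n$. Take $\eta$ small and $\beta$ close to $\beta^*$. □

For example, let $P=N(0,1)$ and, for large $n$, let $\mathcal Q_n=\{N(\mu,1):\mu\ge ca_n/\sqrt n\}$ with $c>0$. Then $\alpha_n(\beta)=(\log n)^{-c^2+o(1)}$ for $0<\beta<1$. So $\beta^*$ jumps from $0$ to $1$ at $c=1$, the threshold found by Farrell (1964).

### 6.2. Almost sure rates of estimators

Let $\mathcal P$ be any family of laws, let $\theta$ and $c\ge0$ be real functions on $\mathcal P$, and let $\{r_n\}$ be a positive regularly varying sequence. Consider the following two properties of a sequence of non-randomized estimators:

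$$\limsup_n\frac{|\hat\theta_n-\theta(P)|}{r_n}\le c(P)\quad P\text{-a.s., for all }P\in\mathcal P;\tag{6.1}$$

$$\sum_n\frac1nP\{|\tilde\theta_n-\theta(P)|>xr_n\}<\infty\quad\text{for all }P\in\mathcal P\text{ and }x>c(P).\tag{6.2}$$

**Theorem 6.2.** *If some estimators satisfy (6.1), then some symmetric estimators satisfy (6.2). If some estimators satisfy (6.2), then for each $\varepsilon>0$ some estimators satisfy (6.1) with $(1+\varepsilon)c$ in place of $c$.*

**Proof.** Given $\hat\theta_n$, let $\tilde\theta_n$ be the lower median of its values over the $n!$ arrangements of the sample. Fix $P$ and $x>c(P)$. By (6.1), there is an $m$ such that

$$\tau:=\inf\{n\ge m:|\hat\theta_n-\theta(P)|>xr_n\}$$

is finite with probability at most $1/4$. If $n\ge m$ and $|\tilde\theta_n-\theta(P)|>xr_n$, then $U_n\ge1/2$. This has probability at most $16\operatorname{var}U_n$, and Proposition 3.3 gives (6.2).

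Conversely, choose $\eta\in(0,1)$ so small that, for large $n$, $r_k\le(1+\varepsilon)r_n$ whenever $(1-\eta)n<k\le n$. Let $\hat\theta_n$ be the lower median of the $\tilde\theta_k$ over this range of $k$. By (6.2), the set of $k$ with $|\tilde\theta_k-\theta(P)|>xr_k$ a.s. has finite logarithmic measure. It therefore contains only $o(n)$ points of the range. Hence $|\hat\theta_n-\theta(P)|\le(1+\varepsilon)xr_n$ for all large $n$. Let $x\downarrow c(P)$ along a sequence. □

## 7. Remarks on stable processes in cones

Theorem 4.1 is informative even for sums, as soon as half-lines are replaced by other sets. Let $Y$ be the rotation invariant stable process of index $2s\in(0,2]$ in $\mathbb R^d$, started at $0$. Let $\Gamma$ be an open cone with vertex $0$ that covers a fraction $\omega\in(0,1)$ of the unit sphere.

The law of the time that $Y$ spends in $\Gamma$ is hard to find even for Brownian motion in a quadrant (Bingham and Doney 1988). It is, however, always dominated by a generalized arcsine law.

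**Proposition 7.1.** (i) *The occupation time $\int_0^11\{Y_t\in\Gamma\}\,\mathrm dt$ is dominated in the convex order by the $\mathrm{Beta}(\omega,1-\omega)$ law.*

(ii) *For $x\in\Gamma$, the first exit time $\tau_x$ of $x+Y$ from $\Gamma$ satisfies $\Pr\{\tau_x>t\}\le C(x)\,t^{\omega-1}$ for all $t\ge1$.*

**Proof.** (i) For $t>0$ the event $F_t:=\{Y_t\in\Gamma\}$ has probability $\omega$. The events $F_{k/n}$ are symmetric in the i.i.d. increments $Y_{i/n}-Y_{(i-1)/n}$, so Corollary 4.2 applies to their number $N_n$.

Since $\Gamma$ is open and $Y$ is continuous in probability, $\Pr(F_t\setminus F_u)\to0$ as $u\to t$. The two events have equal probability, so $\Pr(F_t\,\triangle\,F_u)\to0$ as well. Consequently $N_n/n$ converges in $L_1$ to the occupation time. The beta-binomial variables divided by $n$ converge in law to the beta law, and (i) follows.

(ii) Let $\rho_t$ be the density of $Y_t$. We have $\rho_{1/2}(y-x)\le C(x)\rho_1(y)$ for all $y$. For $s=1$ this is clear from the Gaussian density. For $s<1$ it follows because $\rho_1(y)$ is bounded above and below by multiples of $(1+|y|)^{-d-2s}$ (Blumenthal and Getoor 1960). With $n=\lfloor t\rfloor$, the Markov property and (4.2) give

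$$\begin{aligned}\Pr\{\tau_x>t\}&\le\Pr\{x+Y_{k-1/2}\in\Gamma,\ 1\le k\le n\}\\&\le C(x)\Pr\{Y_k\in\Gamma,\ 1\le k\le n\}\le C(x)(n+1)^{\omega-1}.\qquad\square\end{aligned}$$

Fix $x\in\Gamma$ and define the characteristic exponent $\gamma_s(\Gamma):=2s\,\sup\{q\ge0:\mathrm E\tau_x^q<\infty\}$. For $s<1$, Bañuelos and Bogdan (2004) identify it with the degree of homogeneity of the positive $s$-harmonic function in $\Gamma$ that vanishes outside $\Gamma$ (the Martin kernel with pole at infinity). Proposition 7.1(ii) gives

$$\gamma_s(\Gamma)\ge2s(1-\omega).\tag{7.1}$$

Hence any two disjoint non-empty open cones satisfy

$$\gamma_s(\Gamma_1)+\gamma_s(\Gamma_2)\ge2s.\tag{7.2}$$

A half-space has exponent $s$, so both inequalities are attained.

For $s=1$, (7.1) and (7.2) are due to Friedland and Hayman (1976). For $s<1$, (7.2) says that the exponent in the fractional Alt–Caffarelli–Friedman formula, which is half the infimum of the left-hand side, equals $s$. The value of this exponent was left open by Terracini *et al.* (2014) and Terracini *et al.* (2018).
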